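# Reflection Groups and the Identity of Nearest-Neighbor and Potential-Function Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when the two-class nearest-neighbor rule and the potential-function classifier built on the same sample have the same decision surface. Let the dimension be at least two, and let the potential be completely monotone in the squared distance but not a finite sum of exponentials. Then identity holds if and only if the sample is generated from one chamber of a finite reflection group, with the class reversed at each reflection. No other potentials have this property in all such dimensions. For the exponential potential the same classification holds when the samples and the scale parameter are algebraic, and it yields a polynomial-time test. The arithmetic restriction cannot be dropped. With repeated samples and a suitable scale parameter, any three or more rational lines in general position in the plane form a common decision surface. Finally, for random samples from any distribution and a rapidly decreasing potential of shrinking width, the two error rates agree asymptotically if and only if the decisions do, apart from patterns for which the classes are equally probable.

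## 1. INTRODUCTION

The nearest-neighbor (n-n) rule [2] consults one stored pattern, whereas the potential-function (pf) classifier [3] adds contributions from all of them. The second approaches the first as an exponential potential is narrowed [4, 5], and their surfaces were compared heuristically in [6]. Srihari, White, and Snabb [1] asked when the surfaces are exactly equal for a fixed potential. They treated two samples per class, proposed a sufficient symmetry condition, and found a necessary and sufficient weighting condition for the exponential potential and a single hyperplane. They closed by suggesting error-rate identity as a more general criterion.

Here we classify the samples that give identity, for any sample size and any number of hyperplanes (Theorem 1), and find exactly the potentials for which this classification holds without exception (Theorem 2). We show that the exceptions for the exponential potential include surfaces with no symmetry at all (Theorem 3). We then settle the asymptotic error-rate question for rapidly decreasing potentials (Theorem 4).

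The closest rigidity results known to us are those of Agranovsky and Quinto [7, 8], in which reflection arrangements also arise. Their hypothesis is that all spherical means vanish, which amounts to using every radial potential at once. We are given only one. On the statistical side, weighted votes of a fixed number of neighbors with fixed weights are classical [9], as is consistency of the pf rule when its width shrinks slowly [10, Chapter 10]. Inconsistent inverse-power potentials are studied in [11] under regularity assumptions. Our comparison allows every distribution and every rate of shrinkage.

## 2. PRELIMINARIES

A *sample* is a set $S\subset R^d$ of $n$ points with nonzero integer weights $c_a$. The sign of $c_a$ is the class of $a$, and $|c_a|$ is the number of times $a$ occurs. Both classes $S^+$ and $S^-$ are nonempty. A *potential* is a continuous decreasing function $K:(0,\infty)\to(0,\infty)$ that tends to $0$ at infinity. We put $K(0)=K(0+)\le\infty$ and

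$$F(x)=\sum_{a\in S}c_aK(|x-a|^2).$$

The n-n and pf surfaces are

$$N=\{x:\operatorname{dist}(x,S^+)=\operatorname{dist}(x,S^-)\},\qquad Z=\{x:F(x)=0\}.$$

*Identity* means $N=Z$.

A potential is *completely monotone* if

$$K(u)=\int_{(0,\infty)}e^{-hu}\,d\beta(h)\tag{1}$$

for a positive measure $\beta$. By the difference form of Bernstein's theorem [12, Chapters 1 and 4], this is equivalent to

$$\sum_{J\subset\{1,\dots,m\}}(-1)^{|J|}K\Big(u+\sum_{j\in J}s_j\Big)\ge0\quad\text{for all }m\text{ and all }u,s_1,\dots,s_m>0.\tag{2}$$

We call the support of $\beta$ in $(0,\infty)$ the *spectrum* of $K$. The potentials $1/(1+\alpha u)$, $u^{-\alpha}$ and $e^{-\alpha\sqrt u}$, with $\alpha>0$, have infinite spectrum. The exponential potential $e^{-hu}$ has spectrum $\{h\}$.

A sample is *odd* in a hyperplane if reflection in that hyperplane preserves $S$ and negates every weight. Let $W$ be a finite group generated by reflections. Its *mirrors* are the hyperplanes of all its reflections, and its *chambers* are the components of their complement. The group permutes the chambers simply transitively [13].

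A sample is a *kaleidoscope* if, for some such $W$, it is odd in every mirror and no chamber contains points of both classes. Thus a kaleidoscope is made by placing points of one class freely in one chamber and reflecting them repeatedly, reversing the class each time.

## 3. IDENTITY CONDITIONS

We first show that a common surface consists of whole hyperplanes, as was observed in [1].

**LEMMA 1.** *If $K$ is completely monotone and $N=Z$, then $N$ is a finite union of hyperplanes, each the perpendicular bisector of two sample points.*

*Proof.* Any ball about a point of $N$ contains interior points of Voronoi cells of both classes. A generic segment joining two such points crosses a facet between unlike cells. Hence $N$ is the union of these finitely many closed facets.

Let $H$ be the hyperplane of one of them. The set of points near which $F|_H$ vanishes identically is nonempty and open in $H$. Its limit points lie in $N$, so they are not sample points, and $F$ is real analytic near them. The set is therefore also closed, and equals $H$. ∎

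Let $H$ be a hyperplane disjoint from $S$. For each point $\gamma$ of the orthogonal projection of $S$ onto $H$, put

$$E_\gamma(h)=\sum_{a\text{ projecting to }\gamma}c_a\,e^{-h\operatorname{dist}(a,H)^2}.\tag{3}$$

Two terms have the same exponent only if their points are mirror images. So the sample is odd in $H$ exactly when every $E_\gamma$ vanishes identically. For one exponential, $E_\gamma(h)=0$ is the weighting condition of [1, Theorem 2]. The next lemma shows that different exponentials in (1) cannot compensate for one another.

**LEMMA 2.** *Let $d\ge2$ and let $K$ be completely monotone. If $F=0$ on $H$, then every $E_\gamma$ vanishes on the whole spectrum of $K$.*

*Proof.* Identify $H$ with $R^{d-1}$ and put $p_h(\xi)=(4\pi h)^{-(d-1)/2}e^{-|\xi|^2/4h}$. Write $E=(E_\gamma)_\gamma$ and $d\nu=|E|\,d\beta$. The measure $\nu$ is finite because $H$ misses $S$. By Fubini's theorem, $F|_H$ is the Fourier integral of the integrable function

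$$\xi\longmapsto\int p_h(\xi)\sum_\gamma E_\gamma(h)e^{-i\xi\cdot\gamma}\,d\beta(h).\tag{4}$$

This function is continuous for $\xi\ne0$, and so it vanishes there.

Suppose that $\nu\neq0$, and let $h_1\le\infty$ be the supremum of its support. As $h\uparrow h_1$, the vector $E/|E|$ tends to a unit vector $v$. This follows from the first nonzero Taylor coefficient of $E$ if $h_1$ is finite, and from its slowest exponential otherwise. If $h_1$ is an atom of $\nu$, then $E/|E|=v$ at $h_1$ as well.

Normalize $p_h(\xi)\,d\nu(h)$ to a probability measure $\nu_\xi$. For $0<h'<h''<h_1$ and $|\xi|\ge1$, comparison with the values at $|\xi|=1$ gives

$$\nu_\xi((0,h'])\le C\exp\Big[-\frac{|\xi|^2-1}{4}\Big(\frac1{h'}-\frac1{h''}\Big)\Big].$$

Hence $\int E/|E|\,d\nu_\xi\to v$ as $|\xi|\to\infty$. The vanishing of (4) now implies $\sum_\gamma v_\gamma e^{-i\xi\cdot\gamma}\to0$. But along a ray on which the points $\gamma$ have distinct projections, this sum has mean square $1$.

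Thus $\nu=0$, and by continuity $E=0$ on the spectrum. ∎

**LEMMA 3.** *The hyperplanes in which a sample is odd are exactly the mirrors of a finite reflection group, possibly trivial. If $N$ is a union of such hyperplanes, the sample is a kaleidoscope.*

*Proof.* Let $W$ be the group generated by the reflections in these hyperplanes. It permutes $S$, and $c_{ga}=\det(g)c_a$, where $\det$ refers to the linear part. Each generating hyperplane is normal to a difference of two sample points. So $W$ acts trivially on the directions orthogonal to the affine hull of $S$. An element that fixes $S$ pointwise is therefore the identity, and $W$ is finite. Every reflection in $W$ negates the weights, which proves the first assertion.

Every mirror lies in $N$. Under the further hypothesis, $N$ is thus the union of the mirrors. The n-n decision is then constant on each chamber, and at a sample point it is the class of that point. ∎

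The next fact is the known positivity of the heat kernel of a chamber [14, 15]. We include its short proof.

**LEMMA 4.** *If $x$ and $a$ lie in the same chamber $C$ of $W$, then $\sum_{g\in W}\det(g)e^{-h|x-ga|^2}>0$ for all $h>0$.*

*Proof.* The function $u(x,t)=t^{-d/2}\sum_g\det(g)e^{-|x-ga|^2/4t}$ solves the heat equation. It vanishes on $\partial C$ and at spatial infinity. For $g\ne1$ the point $ga$ is outside $\overline C$, so its term tends to zero uniformly on $\overline C$ as $t\to0$. The maximum principle gives $u\ge0$ on $C$. Since $u(a,t)>0$ for small $t$, the strong maximum principle gives $u>0$. ∎

**THEOREM 1.** *Let $d\ge2$ and let $K$ be completely monotone. For a kaleidoscope, both surfaces equal the union of the mirrors, and the two rules make the same decision everywhere else. Conversely, identity implies that the sample is a kaleidoscope in each of the following cases:*

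(i) *the spectrum of $K$ is infinite, or has at least $n$ points;*

(ii) *the sample has algebraic coordinates and the spectrum contains an algebraic number.*

*For $K(u)=e^{-hu}$, a sample that is not a kaleidoscope gives identity for at most $n-1$ values of $h$.*

*Proof.* Consider a kaleidoscope. By oddness its mirrors lie in both surfaces. Let $x$ be in a chamber $C$. A sample point outside $C$ is separated from $x$ by a mirror, and its image in that mirror is closer to $x$. So the n-n rule assigns to $x$ the class of $C$. Also,

$$F(x)=\sum_{a\in S\cap C}c_a\int\sum_{g\in W}\det(g)e^{-h|x-ga|^2}\,d\beta(h),$$

which has the sign of that class by Lemma 4.

Now assume identity, and let $H$ be one of the hyperplanes of Lemma 1. By Lemma 3, it suffices to show that every $E_\gamma$ is identically zero. By Lemma 2, it vanishes on the spectrum.

A nonzero real exponential sum with at most $n$ terms has at most $n-1$ real zeros. This settles (i).

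In case (ii), let $h$ be an algebraic point of the spectrum. Since $H$ bisects two sample points, the exponents in (3) are algebraic. The Lindemann–Weierstrass theorem [16, Chapter 1] states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. So the weights belonging to each exponent sum to zero, and $E_\gamma\equiv0$.

For the last assertion, note that $N$ does not depend on $h$. If identity holds for some $h$ and the sample is not a kaleidoscope, some hyperplane of $N$ has an $E_\gamma\not\equiv0$. Every $h$ that gives identity is a zero of this one function. ∎

Under (i) or (ii), the possible common surfaces are therefore exactly the mirror arrangements of the nontrivial finite reflection groups, which are completely known [13]. In the plane they are the systems of concurrent lines at equal angles. In particular, the nonsymmetric configurations (ii) and (vi) of [1, Section 3] cannot be realized with algebraic coordinates and algebraic $h$.

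The next result shows that our hypotheses on $K$ are forced.

**THEOREM 2.** *For a potential $K$ the following are equivalent:*

(a) *in every dimension $d\ge2$, the samples that give identity are exactly the kaleidoscopes;*

(b) *$K$ is completely monotone and is not a finite sum of exponentials.*

*Proof.* Theorem 1 shows that (b) implies (a). Assume (a).

The points $(\pm\alpha_1,\dots,\pm\alpha_m,0)$, with $\alpha_j>0$ and with the product of the signs as weight, form a kaleidoscope in $R^{m+1}$. The point $(\alpha_1,\dots,\alpha_m,\sqrt u)$ is not in $N$. The value of $F$ there is the sum in (2), with $s_j=4\alpha_j^2$. Hence that sum never vanishes. It is continuous on a connected domain and tends to $K(u)>0$ as all $s_j\to\infty$. So it is positive, and $K$ is completely monotone.

Suppose the spectrum is $\{h_1,\dots,h_k\}$. The continuous map

$$(t_0,\dots,t_k)\longmapsto\Big(\sum_je^{-h_it_j^2}\Big)_{i=1}^k,\qquad 0<t_0<\dots<t_k,$$

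cannot be injective, by invariance of domain. Choose $t\ne t'$ with the same image, and let $0<\tau<\min(t_0,t_0')$. On the first coordinate axis, put weight $1$ at $\tau,t_0,\dots,t_k$ and weight $-1$ at $-\tau,-t_0',\dots,-t_k'$. Then $N=\{x_1=0\}$.

For each $i$ we have $\sum_ac_ae^{-h_i|a|^2}=0$. Therefore

$$\sum_ac_ae^{-h_i|x-a|^2}=e^{-h_i|x|^2}\sum_ac_ae^{-h_i|a|^2}\big(e^{2h_ia_1x_1}-1\big),$$

in which every term has the sign of $x_1$. Thus $Z=N$. The sample is not odd in this hyperplane, so it is not a kaleidoscope, contrary to (a). ∎

The first half of this proof also shows that the symmetry condition of [1, Theorem 1] requires more of $K$ than monotonicity.

## 4. EXCEPTIONAL SURFACES

The exceptional samples just constructed still have a mirror as their surface. One might expect the surface to be a reflection arrangement whenever it has no parallel parts. We show that this is far from true.

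Let $L_1,\dots,L_m$ be lines in the plane, called *walls*, and let $L$ be their union. A *crossing* is a point common to two walls. A *crossing normal* is a line through a crossing that is perpendicular to one of its two walls. The walls are in *general position* if no two are parallel or perpendicular, no three are concurrent, and no crossing normal contains a second crossing. Throughout this section $m\ge3$, the walls are in general position, and $K(u)=e^{-hu}$. We assume that $L_j$ is the zero set of $\ell_j(z)=w_j\cdot z-r_j$, with rational coefficients, and put $\sigma=\operatorname{sign}\prod_j\ell_j$.

The sample will be assembled from weighted versions of the switching components of discrete tomography [17]. For $a\notin L$, nonzero rational *steps* $t=(t_1,\dots,t_m)$, and $J\subset\{1,\dots,m\}$, put

$$a_J=a+\sum_{j\in J}t_jw_j,\qquad\varphi_J=2\sum_{j\in J}t_j\ell_j(a)+|a_J-a|^2.$$

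The *block* with base $a$ gives the *vertex* $a_J$ the real weight $\sigma(a)(-1)^{|J|}e^{h\varphi_J}$. Completing squares shows that its total potential at $z$ is

$$\sigma(a)\,e^{-h|z-a|^2}\prod_j\big(1-e^{2ht_j\ell_j(z)}\big).\tag{5}$$

The block is *proper* if $\prod_j(-t_j\ell_j(a))>0$. In that case (5) has sign $\sigma(z)$ for every $z$. A vertex is *correct* if its weight has sign $\sigma(a_J)$. We must add proper blocks so that all incorrect vertices are outweighed and the n-n surface is $L$.

Let $u_j$ be a unit vector along $L_j$, and put

$$\Omega=\{z:|z|\le R,\ |u_j\cdot z|\le R_j\text{ for all }j\},\qquad R-2\le R_j\le R-1.$$

Choose $R_j$ so that the two *caps* $u_j\cdot z=\pm R_j$ of $L_j$ are rational lines. The radius $R$ is large, depending only on the walls. The caps then cut disjoint chords from the disk. Each wall leaves $\Omega$ through interior points of its own two chords, and these points are on no crossing normal.

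We need the following *inward property*. At $p\in\partial\Omega\setminus L_j$, the vector $-\ell_j(p)w_j$ points strictly inward for every constraint active at $p$, except that it is parallel to the caps of $L_j$. Indeed, if $|p|=R$, then $|w_j\cdot p|\ge|w_j|\sqrt{2R-1}$, so $\ell_j(p)$ has the sign of $w_j\cdot p$. If $p$ is on a cap of $L_i$ with $i\ne j$, then $p=\pm R_iu_i+O(\sqrt R)$, so $\ell_j(p)$ has the sign of $\pm w_j\cdot u_i\ne0$.

Call the walls, caps, and crossing normals *forbidden*. Each cap or crossing normal is parallel to exactly one $w_j$, and is said to be of *type $j$*. No wall is parallel to any $w_j$. Let $U_\eta$ be the set of points of $\Omega$ at distance at least $\kappa\eta$ from the walls and at least $\eta$ from the other forbidden lines. The small constant $\kappa>0$ is fixed in the next proof.

**LEMMA 5.** *For every sufficiently small $\eta$ there is a finite list of step vectors with the following property. Each $a\in U_\eta$ is the base of a proper block, with steps from the list, all of whose vertices lie in $U_\eta$ and either are correct or have $\varphi_J<0$.*

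*Proof.* Fix $p\in\Omega$ and let $I=\{i:p\in L_i\}$. For $j\notin I$, choose small generic rational $t_j$ with $t_j\ell_j(p)<0$. Let $J$ be nonempty and disjoint from $I$. Then $\varphi_J<0$ at $p$. By the inward property and genericity, $p_J$ satisfies every constraint of $\Omega$ strictly and avoids every forbidden line, with one exception. If $J=\{j\}$ and $p$ is on a line of type $j$, then $p_J$ remains on that line. In this exception, the step preserves the signed distance of any point from the line.

There is thus an open disk $O$ about $p$ with the following properties:

- Its closure meets only those forbidden lines that contain $p$. If $p\in L$, it lies in $|z|<R$.
- For small $\eta$, the condition $b\in O\cap U_\eta$ implies $b_J\in U_\eta$ for all $J$ as above.
- If all $a_{I'}$ with $I'\subset I$ lie in $O$, then $\varphi_{I'\cup J}<0$ at $a$ for all such $I'$ and $J$.

By compactness of $\Omega$, it suffices to treat $a\in U_\eta$ in a smaller closed disk about $p$ whose radius is independent of $\eta$. We must choose $t_i$, $i\in I$, from a finite list so that $\prod_{i\in I}(-t_i\ell_i(a))>0$ and all $a_{I'}$ are correct and lie in $O\cap U_\eta$.

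If $I$ is empty there is nothing to choose. If $I=\{i\}$, fix a rational $\tau>0$ with $p\pm\tau w_i\in O$, and take $t_i=\pm\tau$ directed toward $L_i$. For $a$ near $p$, this step crosses $L_i$. It ends away from all forbidden lines except possibly one of type $i$, from which its signed distance is unchanged.

Finally, let $I=\{1,2\}$. Put the origin at $p$, orient $u_1,u_2$ so that $c=u_1\cdot u_2\in(0,1)$, and use the coordinates $x=u_1\cdot z$, $y=u_2\cdot z$. The forbidden lines through $p$ are the two coordinate axes and the walls $y=cx$ and $x=cy$. Up to a fixed sign, $\sigma$ agrees in $O$ with the sign of

$$q=(y-cx)(x-cy),$$

which is positive exactly when $c<y/x<1/c$. A step along $w_1$ changes only $y$, and a step along $w_2$ changes only $x$. Fix $\lambda\in(1,1/c)$. For $a=(x,y)$, step to the new coordinates

$$(x',y')=\begin{cases}-\lambda(x,y)&\text{if }q(a)>0,\\ \ \ \lambda(y,x)&\text{if }q(a)<0.\end{cases}$$

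In both cases $q$ has the sign of $q(a)$ at $(x',y')$ and the opposite sign at $(x,y')$ and $(x',y)$. So all four vertices are correct. Also $(x'-x)(y'-y)q(a)>0$, which is the required sign condition on the steps.

We have $|x'|,|y'|>\eta$. The vertex $(x',y')$ is $\lambda$ times as far from $L_1\cup L_2$ as $a$ is. The two mixed vertices are farther than $\kappa\eta$ from these walls, provided that $\kappa<\min(1,\lambda-c,1-c\lambda)$. We impose this bound at every crossing.

All conditions involving a new coordinate are strict. They persist when the steps are replaced by nearby rationals and $a$ by nearby points of $U_\eta$. Compactness gives the finite list. ∎

Points very close to the walls need a different choice of block.

**LEMMA 6.** *There are $\delta,\eta_0>0$ and a neighborhood $V$ of $L\cap\Omega$ in $\Omega$ with the following property. Each $a\in V\setminus L$ is the base of a proper block whose other vertices lie in $\Omega$, are at distance at least $\delta$ from $L$, and either are correct or lie in $U_{\eta_0}$.*

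*Proof.* By compactness, it suffices to fix $p\in L\cap\Omega$ and a sign $s$, and to find steps that work for all $a$ near $p$ with $\sigma(a)=s$.

If $p$ is on a cap of its wall $L_i$, use the steps from the case $I=\{i\}$ of Lemma 5, with $\tau$ small. The vertex $a_{\{i\}}$ is correct. All remaining $p_J$ with $J\ne\emptyset$ are interior to $\Omega$ and off the forbidden lines.

Otherwise $p$ is interior to $\Omega$. Call $j$ *forced* if $p$ lies on a crossing normal of type $j$. Such a normal meets a third wall at a point that is not a crossing, so $\sigma$ takes both signs on it. For forced $j$, choose $t_j$ with $\sigma(p+t_jw_j)=-s$. This makes $a_{\{j\}}$ correct.

At least one index is not forced. At a crossing exactly two are forced, and elsewhere the index of the wall through $p$ is not. Use the sign of an unforced step to make the block proper. For generic steps, every $p_J$ with $J\ne\emptyset$, other than the forced singletons, avoids the forbidden lines.

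If no index is forced, take the steps small enough to stay in the interior of $\Omega$. The points $p$ that have a forced index form a finite set independent of $R$. Their steps can be chosen before $R$, so their vertices are interior to $\Omega$ as well. ∎

We control the n-n surface with mirror pairs, a device used in conforming Voronoi meshing [18].

**LEMMA 7.** *Given $V$ as above and $\delta'>0$, there is a finite rational set $G\subset V\setminus L$ with the following property. If $G$ is augmented by finitely many points of $\Omega$ at distance at least $\delta'$ from $L$, and all points are labeled by $\sigma$, then $N=L$.*

*Proof.* About the crossings take disjoint disks of a small rational radius $r<\delta'$, interior to $\Omega$ and meeting no third wall. Removing the open disks from $L\cap\Omega$ leaves disjoint closed segments.

Along each segment place pairs of distinct rational points that are mirror images in its wall. Keep them in $\Omega$, outside the open disks, and within $\varepsilon$ of the segment. Make every point of the segment lie within $\varepsilon$ of a pair. Within $\varepsilon$ of each end, put one pair exactly on the circle or cap at that end. This is possible because rational points are dense on these curves. Let $G$ consist of all the pairs.

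For small $\varepsilon$ we have $G\subset V\setminus L$. There is also a $\rho>0$, independent of $\varepsilon$, such that every sample point within $\rho$ of $L_i$ belongs to a pair of $L_i$. We claim that each $y\in L_i$ has a nearest sample point in such a pair. This is clear if $y$ is on a segment.

If $y$ is beyond a cap, no sample point is closer to $y$ in the direction $u_i$ than the end pair. A nearest point must therefore be within $\varepsilon$ of $L_i$.

If $y$ is in one of the disks, use Cartesian coordinates centered there, with $y=(s,0)$ and $0\le s<r$. Let $a$ be a member of the pair near $(r,0)$. For $s=0$, the point $a$ is itself nearest. For $s>0$, a nearest point $b$ satisfies $|b|\ge r$ and $|b-y|\le|a-y|$. These give $b_1\ge a_1\ge r-\varepsilon$ and $|b|\le r+\varepsilon$. Hence $b_2^2\le4r\varepsilon<\rho^2$, and the claim follows.

Every point of $L$ thus has at least two nearest sample points. So the open Voronoi cells avoid $L$, and on each of them the n-n decision equals $\sigma$. Their union is dense. Hence a point touches cells of both classes exactly when it lies in $L$. ∎

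**THEOREM 3.** *Let $L$ be the union of three or more rational lines in general position in $R^2$. There are an $h>0$ and a sample with rational coordinates, with repetitions and unequal class sizes allowed, such that $N=Z=L$ for $K(u)=e^{-hu}$. The two rules agree everywhere off $L$.*

*Proof.* Fix $\eta\le\eta_0$ small enough for Lemma 5. Take $G$ from Lemma 7 with $\delta'=\min(\delta,\kappa\eta)$. Let $B$ be the sum of the blocks that Lemma 6 provides for the points of $G$.

Only finitely many rational steps are in use. So some lattice $D^{-1}\mathbb Z^2$ contains $G$ and all the vectors $t_jw_j$. Let $X$ be the finite set of its points in $U_\eta$. Let $A$ be the sum of the blocks that Lemma 5 provides for the points of $X$. All their vertices lie in $X$.

Each $a\in X$ receives weight $\sigma(a)$ from the base of its own block. Every incorrect contribution to $A$ tends to zero as $h\to\infty$. Hence, for large $h$, the weights of $A$ have sign $\sigma$ throughout $X$. The finitely many exponents $\varphi_J$ in $A$ and $B$ are rational, with a common denominator $D'$. Take $h=D'\log k$ for a large integer $k$, so that all weights are rational.

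Every incorrect vertex of $B$ lies in $X$. For a large integer $M$, all weights of $MA+B$ therefore have sign $\sigma$. Clearing denominators gives a sample. It contains $G$, and its other points lie in $\Omega$ at distance at least $\delta'$ from $L$. So $N=L$ by Lemma 7. It is a positive combination of proper blocks, so $\operatorname{sign}F=\sigma$ by (5). ∎

Placing the same sample in $R^d$ gives the common surface $L\times R^{d-2}$. By Theorem 1, identity for this sample fails at every algebraic $h$.

## 5. DETERMINING IDENTITY

Let $d\ge2$ and let the sample have rational coordinates. Suppose that $K$ is completely monotone with infinite spectrum, or that $K(u)=e^{-hu}$ with $h$ algebraic. Identity can then be decided exactly, without evaluating $K$ and without constructing the n-n surface.

**ALGORITHM I** (Kaleidoscope test).

I1. Fix a point $a\in S^+$.

I2. For each $b\in S^-$, test whether the sample is odd in the perpendicular bisector of $a$ and $b$. Let $\mathcal M$ be the set of bisectors that pass.

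I3. Report identity if and only if every $b\in S^-$ is separated from $a$ by a member of $\mathcal M$. In that case the common surface is $\bigcup\mathcal M$.

A reflection in which the sample is odd maps $a$ into $S^-$. So $\mathcal M$ is the full set of mirrors of the group in Lemma 3. If I3 succeeds, the chamber of $a$ contains one class only. By transitivity so does every chamber, and the sample is a kaleidoscope. Conversely, the mirrors of a kaleidoscope belong to $\mathcal M$ and separate unlike points. Theorem 1 now proves correctness.

With $S$ sorted lexicographically, the test takes $O(dn^2\log n)$ rational operations and comparisons, on numbers of polynomial bit length.

## 6. ERROR-RATE IDENTITY

Now let the design sample consist of $n$ independent copies of a pair $(X,Y)$ in $R^d\times\{-1,1\}$, where $d\ge1$. Let $\mu$ be the law of $X$, and put $b(x)=E[Y\mid X=x]$. The pf rule uses the potential $K(h_nu)$. Distance ties are broken at random, and a tied pf vote is given to the nearest neighbor.

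Let $R_n^{\rm nn}$ and $R_n^{\rm pf}$ be the probabilities of error on an independent pair $(X,Y)$. Let $\Delta_n$ be the event that the rules disagree at $X$. We begin with an inequality for weighted votes, obtained by the usual first-passage decomposition of a random walk.

**LEMMA 8.** *Let $w_1\ge\dots\ge w_k\ge0$. Let $\epsilon_i$ be independent signs, equal to $1$ with probability $p\ge\frac12$, and put $q=1-p$. Then*

$$p\,P\Big(\epsilon_1=1,\ \sum w_i\epsilon_i<0\Big)\le q\,P\Big(\epsilon_1=-1,\ \sum w_i\epsilon_i>0\Big).$$

*Proof.* Put $T=\sum_{i\ge2}w_i\epsilon_i$. The assertion is that $p^2P_q(T>w_1)\le q^2P_p(T>w_1)$, where the subscript is the probability of a plus sign. By summation by parts, $T>w_1$ requires $\epsilon_2+\dots+\epsilon_j=2$ for some $j$.

Partition this event according to the string of signs up to the first such $j$. Each string is $(q/p)^2$ times as probable under $P_q$ as under $P_p$. Given the string, the event $T>w_1$ is increasing in the remaining signs. Its conditional probability is therefore no larger under $P_q$. ∎

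**THEOREM 4.** *Let $K$ be a bounded potential with $K(4u)/K(u)\to0$ as $u\to\infty$, and let $h_n\to\infty$. For every distribution of $(X,Y)$,*

$$E\big[b(X)^2\,1_{\Delta_n}\big]-o(1)\ \le\ R_n^{\rm nn}-R_n^{\rm pf}\ \le\ E\big[|b(X)|\,1_{\Delta_n}\big].\tag{6}$$

*Consequently, $R_n^{\rm nn}-R_n^{\rm pf}\to0$ if and only if $P(\Delta_n,\ b(X)\ne0)\to0$.*

*If $K(u)=e^{-u}$, $\mu$ has a density, and $P(0<|b(X)|<1)>0$, this happens if and only if $h_nn^{-2/d}\to\infty$.*

*Proof.* Condition on $X=x$. By the Lebesgue–Besicovitch differentiation theorem, we may assume that $x$ is in the support of $\mu$ and that the $\mu$-averages of $|b(\cdot)-b(x)|$ over shrinking balls about $x$ tend to zero. Points with $b(x)=0$ contribute nothing to (6). By symmetry, assume $b=b(x)>0$, and put $p=(1+b)/2$, $q=1-p$.

Let $A$ be the probability that the n-n rule says $-1$ and the pf rule says $1$. Let $B$ be the probability of the reverse. The conditional difference of the errors is $b(A-B)$, which gives the upper bound in (6). Since $A-B-b(A+B)=2(qA-pB)$, the lower bound will follow by dominated convergence from

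$$pB\le qA+o(1).\tag{7}$$

Attach to each design point the uniform variable given by the randomized probability transform of its distance from $x$. Order the points so that these variables satisfy $U_1<\dots<U_n$. This implements the random breaking of ties. Let $\rho(u)$ be the quantile function of the distance, and let $\psi(u)$ be the conditional mean of $|b(\cdot)-b|$ at a point with transform $u$.

The average $u^{-1}\int_0^u\psi$ lies between the averages over the open and closed balls of radius $\rho(u)$, ignoring a ball of measure zero. It therefore tends to zero with $u$. Conditioning on $U_{i+1}$ shows that $E\psi(U_i)\to0$ for each fixed $i$.

Fix $k\ge3$ and put $w_i=K(h_n\rho(U_i)^2)$. Split the pf vote as $H+T$, where

$$H=\sum_{i\le k}(w_i-w_{k+1})Y_i,\qquad T=\sum_{i\le n}\min(w_i,w_{k+1})Y_i.$$

We claim that

$$\limsup_n P(T\le0)\le 4/(b^2k).\tag{8}$$

Put $v(u)=\min\{1,K(h_n\rho(u)^2)/w_{k+1}\}$, $\Sigma=\sum_iv(U_i)$, and $\theta=\int_0^1v\psi\big/\int_0^1v$. First we show that $\theta\to0$ in probability. Since $v$ is nonincreasing, the range $\rho(u)\le\varepsilon$ contributes to $\theta$ at most the supremum of the ball averages of radius at most $\varepsilon$. This is small with $\varepsilon$. With probability tending to one, $\rho(U_{k+1})\le\varepsilon/2$. The remaining range then contributes at most

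$$\frac{2K(h_n\varepsilon^2)}{K(h_n\varepsilon^2/4)\,\mu\{z:|z-x|\le\varepsilon/2\}}\longrightarrow0.$$

Given $U_{k+1}$, the later $U_i$ are, apart from order, independent and uniform on $(U_{k+1},1)$. Let $M$ be the conditional mean of $\sum_{i>k+1}v(U_i)$. Its conditional variance is at most $M$, and $\Sigma\ge k+1$. So $(1+M)/\Sigma$ is bounded in probability. The conditional mean of $\sum_{i>k+1}v(U_i)\psi(U_i)$ is at most

$$\theta\Big(M+\frac{nU_{k+1}}{1-U_{k+1}}\Big),$$

and the last fraction is bounded in probability. Including the first $k+1$ terms, we obtain $\Sigma^{-1}\sum_iv(U_i)\psi(U_i)\to0$ in probability.

Given all the $U_i$, the labels are independent. With probability tending to one, $T/w_{k+1}$ thus has conditional mean at least $b\Sigma/2$. Its conditional variance is at most $\Sigma$. Chebyshev's inequality proves (8).

Let $A_k=P(Y_1=-1,H>0)$ and $B_k=P(Y_1=1,H<0)$. Except on an event of probability $o(1)$, the first $k$ labels can be coupled to independent signs of mean $b$ that are independent of the $U_i$. Lemma 8 gives $pB_k\le qA_k+o(1)$. Also,

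$$A\ge A_k-P(T\le0),\qquad B\le B_k+P(T\le0).\tag{9}$$

Letting $n\to\infty$ and then $k\to\infty$ proves (7). This gives (6) and its stated consequence.

For the last assertion, put $\lambda_n=h_nn^{-2/d}$ and $s_i=n^{2/d}\rho(U_i)^2$, so that $w_i=e^{-\lambda_ns_i}$. For $\mu$-almost every $x$, the ball of radius $r$ about $x$ has measure asymptotic to a positive multiple of $r^d$. Hence $E\sum_ie^{-s_i}=O(1)$, and $(s_1,\dots,s_4)$ has a limit law with positive density on $0<s_1<\dots<s_4$.

If $\lambda_n\to\infty$, then

$$\sum_{i\ge2}w_i/w_1\le e^{-(\lambda_n-1)(s_2-s_1)}e^{s_1}\sum_ie^{-s_i}\longrightarrow0$$

in probability, and so $P(\Delta_n)\to0$.

Suppose instead that $\lambda_n\le\Lambda$ along a subsequence. The event $\{s_4\le1,\ s_4-s_3>e^\Lambda(s_2-s_1)\}$ has a limiting probability $c(x)>0$. On it, $w_3-w_{k+1}\ge w_3-w_4>w_1-w_2$. So the labels $(-1,1,1)$ give the first three terms of $H$ a positive sum. For the coupled signs, the rest of $H$ is nonnegative with probability at least $\frac12$.

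Thus $\liminf A_k\ge c(x)qp^2/2$ along the subsequence, for every $k$. By (8) and (9), the same bound holds for $A$. It is positive when $0<b<1$. By Fatou's lemma, $P(\Delta_n,\ b(X)\ne0)$ does not tend to zero. ∎

## 7. CONCLUDING REMARKS

In dimension at least two, surface identity is equivalent to kaleidoscopic symmetry for completely monotone potentials of infinite spectrum, and for the exponential potential with algebraic data. In these cases it does not depend on which potential is chosen. For rapidly decreasing potentials of shrinking width, the pf rule is asymptotically never worse than the n-n rule. It is strictly better whenever the two persist in disagreeing on patterns whose classes are not equally probable.

We have not classified all surfaces that occur at exceptional values of $h$. Theorem 3 is planar and uses repeated samples. We do not know which arrangements occur when all weights are $\pm1$, or whether every rational arrangement of sufficiently many hyperplanes in general position occurs for $d\ge3$.
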